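\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill $\square$\medskip}
\newcommand{\proof}{\noindent \emph{Proof. }}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\items}{\mathcal{I}}
\newcommand{\SDB}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\freq}{\mathit{freq}}
\newcommand{\cover}{\mathit{cover}}
\newcommand{\loss}{\mathit{loss}}

\title{Computational Complexity of Itemset Mining\\ under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Some user's constraints can be pushed into a frequent itemset miner, and others make mining intractable.
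We show that a single combinatorial quantity, the fractional Helly number $h$ of the constraint, separates the two kinds.
We prove that for every constraint, one randomized algorithm finds a most frequent solution with $2^{O(h^2\log^4m)}n$ tests of the constraint on single transactions, where $n$ is the number of items and $m$ the number of transactions.
We prove that for every constraint, \textsc{Clique} on $(h/\log^4n)^{\Omega(1)}$ vertices reduces to the same problem.
Under standard circuit hardness assumptions, this gives necessary and sufficient conditions, up to quasi-polynomial bounds, for finding a frequent solution, for listing all frequent solutions, and for encoding the maximal ones in a single SAT instance.
\end{abstract}

\section{Introduction}

Users of itemset miners restrict the output with constraints on size, price, composition, and so on.
A long line of work has looked for constraints that a miner can exploit during its search.
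It has produced the anti-monotone and succinct constraints \citep{ng}, the convertible constraints \citep{pei}, and the loose anti-monotone constraints \citep{bonchi05}.
Other constraints are typically handed to a SAT or CSP solver \citep{guns}.
All these classes are sufficient conditions. When a constraint belongs to none of them, they do not say whether it is hard or whether the right algorithm has yet to be found.

Hardness has been established case by case.
\citet{gunopulos} and \citet{angiulli} showed that a lower bound on the size makes it NP-complete to decide whether a frequent itemset exists.
\citet{bbl} proved hardness for confident rules, for high utility itemsets, and for maximal or closed constrained itemsets.
They concluded that the last task has no ``one-shot'' SAT or CSP model in general unless $\mathrm{coNP}\subseteq\mathrm{NP}$.
Their aim was to guide the choice of an algorithmic technique, but their constraints are built by the reduction, so the result does not tell a user what happens with a given constraint.
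\citet{kirousis} classified the finite Boolean constraint languages for which minimality of a model is hard to check, in a setting without a dataset.
Finally, some graph constraints have been studied as \emph{minimum label} problems.
Paths and cuts between two given vertices are NP-hard (see \citealp{coudert}), whereas \citet{gkp} gave a quasi-polynomial algorithm for global cuts.

We give a classification that covers all constraints on itemsets, whatever their syntax or arity.
To each constraint we attach a number $h$, which says how many random transactions must be intersected before no solution is likely to survive, in a dataset where no solution occurs in more than half of the transactions.
We prove that one short algorithm finds a most frequent solution in time $2^{O(h^2\log^4m)}n$, given a test of whether a single transaction contains a solution.
We then prove that every constraint with a large $h$ encodes \textsc{Clique}.
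Both theorems are unconditional.
Under a circuit hardness assumption, they imply that this one algorithm is quasi-polynomial on every class of constraints on which any algorithm is.
From them we derive a characterization of the constraints whose frequent solutions can be listed in output-quasi-polynomial time, and of those whose maximal itemsets have one-shot encodings of quasi-polynomial size.

Section~\ref{sec:notations} defines the number $h$ and states our assumptions.
Section~\ref{sec:one} contains the algorithm and the reduction.
Section~\ref{sec:all} deals with listing, and Section~\ref{sec:max} with one-shot encodings.
Section~\ref{sec:conclusion} sums up and says what is left open.

\section{Preliminary Definitions and Notations}
\label{sec:notations}

We work over a set $\items$ of $n$ items. An \emph{itemset} is a subset of $\items$, possibly empty.
A \emph{dataset} $\SDB$ is a list of itemsets $t_1,\dots,t_m$, called \emph{transactions}, with repetitions allowed.
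We write $\cover(P)=\{i: P\subseteq t_i\}$ and $\freq(P)=|\cover(P)|$.
For a threshold $s\ge1$, $P$ is \emph{frequent} when $\freq(P)\ge s$.
We write $[k]$ for $\{1,\dots,k\}$ and $\log$ for the binary logarithm.

A \emph{constraint} is any family $C\subseteq2^{\items}$, and its members are its \emph{solutions}.
Several constraints are represented by their conjunction.
A constraint may refer to prices, taxonomies or any other side information, but not to the transactions.
An itemset is \emph{viable} if it contains a solution.
A sequence of transactions is viable if its intersection is viable.
A non-empty dataset is \emph{thin} if every solution has frequency at most $m/2$.

\begin{definition}
The \emph{fractional Helly number} $h(C)$ is the least integer $h\ge1$ such that, in every thin dataset, $h$ transactions drawn uniformly and independently form a viable sequence with probability at most $1/2$.
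\end{definition}

In other words, if most $h$-tuples of transactions share a solution, then most transactions share a solution.
This is a variant, with both fractions fixed, of the fractional Helly property of discrete geometry \citep{katchalski}.
If $C$ has $N\ge1$ inclusion-minimal solutions, the union bound gives
\begin{equation}\label{eq:union}
h(C)\le 1+\lceil\log N\rceil\le n+1 .
\end{equation}

\begin{table}[h]
\caption{A dataset that is thin for the constraint $|P|\ge2$.}\label{tab:thin}
\centering
\begin{tabular}{c|cccc}
\hline
trans. & \multicolumn{4}{c}{Items}\\ \hline
$t_1$ & & $p_2$ & $p_3$ & $p_4$\\
$t_2$ & $p_1$ & & $p_3$ & $p_4$\\
$t_3$ & $p_1$ & $p_2$ & & $p_4$\\
$t_4$ & $p_1$ & $p_2$ & $p_3$ & \\ \hline
\end{tabular}
\end{table}

\begin{example}\label{ex:size}
Let $C$ be the constraint $|P|\ge2$ on four items.
Three random transactions of Table~\ref{tab:thin} are viable with probability $5/8$, so $h(C)>3$.
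There are six minimal solutions, so $h(C)=4$ by (\ref{eq:union}).
For any even $n$, the dataset of all $\items\setminus\{p\}$ shows that the constraint $|P|\ge n/2$ has $h>n/2$.
\end{example}

A \emph{class} $\CC$ is any set of constraints, each given by a description of length $\|C\|\ge\max(n,4)$.
The description is part of the input.
A bound is \emph{polylogarithmic} in $N$ if it is $(\log N)^{O(1)}$, and \emph{quasi-polynomial} if it is $2^{(\log N)^{O(1)}}$.
A problem is \emph{tractable} if a randomized algorithm solves it in quasi-polynomial time with probability at least $2/3$.

In \textsc{Clique}, the input is a graph and an integer $\kappa$, and the question is whether the graph has a clique on $\kappa$ vertices.
Our characterizations use the following quantitative forms of $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.
\begin{description}
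\item[(H1)] There is $\alpha>0$ such that, for all large $r$, \textsc{Clique} on $r$ vertices has no Boolean circuit of size $2^{r^\alpha}$.
\item[(H2)] There is $\alpha>0$ such that, for all large $r$, the complement of \textsc{Clique} on $r$ vertices has no nondeterministic circuit of size $2^{r^\alpha}$.
\end{description}
Clearly (H2) implies (H1).
Since $\alpha$ may be arbitrarily small, neither is affected by the recent refutation of the Exponential Time Hypothesis (see \citealp{mit}).

We use standard facts on entropy and Kullback--Leibler divergence \citep{coverthomas}, among them Pinsker's inequality: two laws whose divergence is $\Delta$ in natural logarithms have total variation distance at most $\sqrt{\Delta/2}$.
We also use the inequality of \citet{mcdiarmid}: if a function $Z$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $\Pr[Z\ge\mathbb{E}Z+\lambda]\le\exp(-2\lambda^2/\sum_ic_i^2)$.
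For sums this is Hoeffding's inequality.

\section{On Mining One Frequent Itemset}
\label{sec:one}

\subsection{Background on frequent solutions}

The \emph{frequent solution problem} asks, given $C$, $\SDB$ and $s$, whether some solution of $C$ is frequent.
With one transaction $K$ and $s=1$, it asks whether $K$ is viable. We call this special case the \emph{viability test}.
It is a satisfiability question about the constraint alone, and any miner has to be able to answer it.
What we want to know is how much harder the problem becomes with many transactions.

\begin{example}
Let the items be the edges of a graph, and view each transaction as a label carried by the edges that it omits.
A most frequent solution is then a solution with the fewest labels.
The viability test is a connectivity test, both when the solutions are all the cuts and when they are the cuts separating two given vertices.
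Yet the first problem is quasi-polynomial and the second is NP-hard.
\end{example}

\subsection{Our result}

We give the algorithm, then the reduction, and then combine them.

Algorithm~\ref{alg} intersects random transactions along a binary tree and restarts a subtree whenever its intersection is not viable.
It does not need to know $h(C)$.
Intersections of random transactions have been used before to find patterns \citep{boley,shah}.
The point here is that the restarts are provably few.

\begin{algorithm}[h]
\caption{Finding a most frequent solution}\label{alg}
\DontPrintSemicolon
\SetKwFunction{Draw}{Draw}
\SetKwProg{Fn}{function}{}{}
\Fn{\Draw{$i$}}{
 \lIf{$i=0$}{\Return a uniformly random viable transaction of $\SDB$}
 \Repeat{$K$ is viable}{$K\gets$ \Draw{$i-1$} $\cap$ \Draw{$i-1$}}
 \Return $K$\;
}
\lIf{no transaction is viable}{\Return ``no solution occurs in $\SDB$''}
$K\gets$ \Draw{$d$}, where $d=\lceil\log(m(m+2))\rceil$\;
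\ForEach{$p\in K$}{\lIf{$K\setminus\{p\}$ is viable}{$K\gets K\setminus\{p\}$}}
\Return $K$\;
\end{algorithm}

\begin{theorem}\label{th:algo}
Let $C$ be any constraint and let $\SDB$ have $m\ge1$ transactions.
If some solution occurs in $\SDB$, Algorithm~\ref{alg} returns a solution, and with probability at least $6/7$ this solution has maximum frequency.
The expected number of steps and viability tests is $2^{O(h(C)^2\log^4(2m))}\,n$.
\end{theorem}

The proof needs two lemmas. In both, $C$ is non-empty and $h=h(C)$.

\begin{lemma}\label{lem:amplify}
Let $\mu$ be a law on itemsets with rational probabilities.
Suppose that $\tau\ge1$ independent samples from $\mu$ are viable with probability $\rho>0$.
Then some solution $P$ satisfies
$$\mu\{t:P\not\subseteq t\}\le\frac{2h}{\tau}\Bigl(1+\log\frac1\rho\Bigr).$$
\end{lemma}

\proof
Let $\varepsilon$ be the minimum of the left-hand side over $P\in C$, and assume $\varepsilon>0$.
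Put $g=\lceil1/\varepsilon\rceil\le2/\varepsilon$.
The intersection of $g$ samples has a rational law, so it is distributed as a random transaction of some dataset.
That dataset is thin because $(1-\varepsilon)^g<1/2$.
Hence a block of $hg$ samples is viable with probability at most $1/2$.
All blocks of a viable sequence are viable, so $\rho\le2^{-\lfloor\tau/(hg)\rfloor}\le2^{1-\tau\varepsilon/(2h)}$.
\qed

The second lemma says that a single solution accounts for a sizeable share of all viable sequences, even when there are exponentially many solutions.
Its proof uses the fact that conditioning makes exchangeable variables nearly independent, an idea known as pinning or correlation rounding \citep{montanari,raghavendra}.

\begin{lemma}\label{lem:count}
Let $f\ge1$ be the maximum frequency of a solution in $\SDB$.
Let $V_k$ be the number of sequences in $[m]^k$ that index a viable sequence of transactions. Then
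$$f^k\le V_k\le f^k\cdot2^{54h^2\log^3(2mk)} .$$
\end{lemma}

\proof
The lower bound counts the sequences inside the cover of a most frequent solution.
For the upper bound, let $(X_1,\dots,X_k)$ be uniform among the $V_k$ sequences. Put
$$e_j=H(X_j\mid X_1,\dots,X_{j-1})-\log f,\qquad\Lambda=\log(2mk),\qquad A=3h\Lambda,$$
where $H$ is entropy in bits.
The chain rule gives $\log(V_k/f^k)=\sum_je_j$.
The law of the sequence is invariant under permutations, so $A\ge e_1\ge e_2\ge\dots\ge e_k$.

\step{A recurrence.}
We show that, for $j,\tau\ge1$ with $j+\tau\le k$,
\begin{equation}\label{eq:rec}
e_j\le A/\tau+A\,(e_j-e_{j+\tau}).
\end{equation}
Condition on a value $w$ of $(X_1,\dots,X_{j-1})$.
The variables $X_j,\dots,X_{j+\tau-1}$ then have a common rational law $\mu_w$.
Let $\nu_w$ be their joint law, and let $\Delta_w=\tau H(\mu_w)-H(\nu_w)$ be its divergence, in bits, from the product law $\mu_w^{\tau}$.
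Averaging over $w$,
\begin{equation}\label{eq:delta}
\mathbb{E}\,\Delta_w=\tau e_j-(e_j+\dots+e_{j+\tau-1})\le\tau(e_j-e_{j+\tau}).
\end{equation}
The law $\nu_w$ is supported on viable sequences.
By Jensen's inequality, its support has probability at least $2^{-\Delta_w}$ under $\mu_w^\tau$.
Lemma~\ref{lem:amplify} therefore gives a solution $P$ such that the mass $\varepsilon$ of $\mu_w$ outside $\cover(P)$ is at most $2h(1+\Delta_w)/\tau$.

Let $\gamma=1/(2k)$.
Give weight $(1-\gamma)/f$ to each index in $\cover(P)$ and weight $\gamma/m$ to each other index.
These weights sum to at most $1$, so Gibbs' inequality gives
$$H(\mu_w)\le(1-\varepsilon)\log\frac f{1-\gamma}+\varepsilon\log\frac m\gamma
\le\log f+\frac1k+\frac{2h\Lambda}{\tau}(1+\Delta_w).$$
Here we used $-\log(1-\gamma)\le2\gamma$ for $\gamma\le1/2$.
Averaging over $w$ and using (\ref{eq:delta}) and $1/k\le h\Lambda/\tau$ gives (\ref{eq:rec}).

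\step{Solving the recurrence.}
We show that $e_J\le6A^2/J$ for all $J\le k$. We may assume $e_J>0$.
Start from $j_0=1$ and, as long as $j_i\le J$, put
$$\tau_i=\lceil2A/e_{j_i}\rceil\le3A/e_{j_i},\qquad j_{i+1}=j_i+\tau_i .$$
Let $\ell$ be the last index with $j_\ell\le J$.
For $i<\ell$, (\ref{eq:rec}) gives $e_{j_{i+1}}\le(1-\frac1{2A})e_{j_i}$.
Hence $e_J\le(1-\frac1{2A})^{\ell-i}e_{j_i}$ for all $i\le\ell$, and
$$J\le j_{\ell+1}-1=\sum_{i=0}^\ell\tau_i\le\frac{3A}{e_J}\sum_{i=0}^\ell\Bigl(1-\frac1{2A}\Bigr)^{\ell-i}\le\frac{6A^2}{e_J}.$$
It follows that $\sum_je_j\le6A^2(1+\ln k)\le54h^2\Lambda^3$.
\qed

\noindent\emph{Proof of Theorem~\ref{th:algo}.}
By induction, \texttt{Draw}$(i)$ returns the intersection of a uniformly random viable sequence of length $2^i$.
Indeed, both halves of a viable sequence are viable, and the loop is rejection sampling among pairs of viable halves.

\step{Running time.}
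Let $B=54h^2\log^3(2^{d+1}m)$.
By Lemma~\ref{lem:count}, an iteration that joins two sequences of length $k\le2^{d-1}$ succeeds with probability $V_{2k}/V_k^2\ge2^{-2B}$.
By Wald's identity, the expected number $T_i$ of calls generated by \texttt{Draw}$(i)$ satisfies $T_0=1$ and $T_i\le1+2^{2B+1}T_{i-1}$.
So $T_d\le2^{(2B+2)d}=2^{O(h^2\log^4(2m))}$.
The work is $O(n)$ steps and at most one test per call, plus $m+n$ tests outside \texttt{Draw}.

\step{Correctness.}
The returned set $K$ is a minimal viable set, so it is a solution.
Its cover contains all $k=2^d$ sampled indices.
At most $2^m(f-1)^k$ sequences lie inside a set of fewer than $f$ indices.
As $V_k\ge f^k$, the probability that $\freq(K)<f$ is at most $2^m(1-1/f)^k\le2^me^{-k/m}\le e^{-2}<1/7$.
\qed

The square in $h^2$ cannot be avoided, as the next example shows.

\begin{example}
Let the items be the $2v$ literals on $v$ variables, and let $C$ require a literal of each variable.
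We claim that $h(C)=O(\sqrt v)$.
Draw transactions from a thin dataset, and call a transaction \emph{fatal} if appending it to the current sequence gives a non-viable sequence.
Suppose that the fatal transactions have mass at most $1/4$, and discard them.
While some literal of an unassigned variable is omitted by remaining transactions of mass at most $1/(8v)$, make it true and discard those transactions.
Any completion of this assignment is missing from mass at least $1/2$.
So remaining transactions of mass at least $1/8$ omit a literal of an unassigned variable.
Drawing one of them makes fatal all transactions that omit the opposite literal, which adds mass more than $1/(8v)$.
Thus $O(\sqrt v)$ draws bring the fatal mass to at least $1/(8\sqrt v)$ with probability at least $3/4$, and $O(\sqrt v)$ further draws hit it with probability at least $3/4$. This proves the claim.

In the dataset of all $\items\setminus\{p\}$, each of the $2^v$ assignments has its own cover of size $f=v$.
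For $k=2v^2$, at least half of the sequences inside such a cover use all of it, so $V_k\ge2^{v-1}f^k$.
Hence Lemma~\ref{lem:count} fails with $h^{2-\varepsilon}$ in place of $h^2$.

Likewise, given a 3-CNF, take for each clause and each of its seven satisfying assignments the transaction that omits the three false literals.
Let $s$ be the number of clauses. A frequent solution exists exactly when the formula is satisfiable.
So $h^{2-\varepsilon}$ in Theorem~\ref{th:algo} would solve 3-SAT in randomized time $2^{v^{1-\varepsilon/2+o(1)}}$.
\end{example}

We now turn to the converse. It assumes nothing about the constraint except the value of $h$.

\begin{theorem}\label{th:hard}
There are absolute constants $c_0,c_1$ with the following property.
Let $C$ be any constraint on $n\ge2$ items, and let $r\ge2$ satisfy $h(C)\ge c_0r^{12}\log^4n$.
Then a circuit of size $n^{c_1}$ maps each graph $G$ on $[r]$ and each $\kappa\in\{2,\dots,r\}$ to a dataset and a threshold, with $m,s\le n^{c_1}$, such that $C$ has a frequent solution if and only if $G$ has a clique on $\kappa$ vertices.
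\end{theorem}

The main step is to show that $C$ behaves like a fixed budget that can be divided at will among $r$ datasets.

\begin{lemma}\label{lem:budget}
Under the hypothesis of Theorem~\ref{th:hard}, let $\eta=1/(5r^3)$.
There are datasets $\SDB_1,\dots,\SDB_r$ with $n^{O(1)}$ transactions each, and a number $0<\sigma\le n^{O(1)}$, such that the scaled frequencies $z_g(P)=\freq_{\SDB_g}(P)/\sigma$ satisfy the following.
\begin{enumerate}
\item[(a)] Every solution $P$ has $\sum_gz_g(P)\le1+\eta$.
\item[(b)] For every non-empty $S\subseteq[r]$, some solution $P$ has $z_g(P)\ge1/|S|-\eta$ for all $g\in S$.
\end{enumerate}
\end{lemma}

\proof
We pack random transactions into large bundles, and reward a solution for being contained in almost all of a bundle.
The best solution collects its reward from few bundles.
Large random bundles are nearly interchangeable, so almost the same reward can be collected from bundles of our choice.

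\step{Parameters.}
Put
$$u=30r^3,\quad\delta=\frac1u,\quad q=\lceil3\log(rn)\rceil,\quad M=4qu,\quad\theta=\frac{\delta}{q},$$
$$\pi=\frac1{4(n+1)^M},\qquad b=\Bigl\lceil\theta^{-2}\Bigl(r+\ln\frac{rn}\pi\Bigr)\Bigr\rceil .$$
By (\ref{eq:union}) we have $r\le n$, so $ub=O(u^4q^3\log n)=O(r^{12}\log^4n)$.
For $c_0$ large enough, $ub<h(C)\le n+1$.
By the definition of $h(C)$, there is then a thin dataset in which $ub$ random transactions are viable with probability more than $1/2$.
Let $\mu$ be the law of a random transaction of that dataset.

A \emph{bundle} is a sequence of $b$ independent samples from $\mu$.
Draw $rn$ independent bundles and arrange them in $r$ \emph{groups} of $n$ bundles.
For a bundle $B$, let $y(B,P)$ be the fraction of its transactions that contain $P$. Define
$$\Phi_g(P)=\sum_{B\text{ in group }g}y(B,P)^q,\qquad\Phi^*=\max_{P\in C}\sum_{g=1}^r\Phi_g(P).$$
Call $B$ \emph{active} for $P$ if $y(B,P)\ge3/4$.
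The inactive bundles contribute at most $rn(3/4)^q\le1$ in total.

\step{Fixing the profile of the best solution.}
With probability more than $1/2$, the first $u$ bundles together are viable, and then $\Phi^*\ge u$.
By thinness and Hoeffding's inequality, a given bundle is active for a given solution with probability at most $e^{-b/8}$.
As $b\ge8\ln(8rn)$, the probability that some solution has $n$ active bundles is at most $2^n(rn)^ne^{-bn/8}\le1/4$.
So, with probability at least $1/4$, we have $\Phi^*\ge u$ and no solution has $n$ active bundles.

In that case, pick a solution $P^*$ attaining $\Phi^*$ and sort its active bundles by decreasing $y(B,P^*)$, breaking all ties by a fixed rule.
Round these values down to multiples of $1/M$, and call the resulting sequence the \emph{profile}.
A profile is determined by the multiplicities of at most $M$ values, so there are at most $(n+1)^M$ profiles.
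Hence there is a fixed sequence $1\ge a_1\ge\dots\ge a_\ell\ge3/4$, with $\ell<n$, such that the event $\EE$ that we are in the case above and obtain this profile has probability at least $\pi$.

Put $W=\sum_ja_j^q$.
Since $(a_j+1/M)^q\le e^{\delta/3}a_j^q\le(1+\delta)a_j^q$, on $\EE$ we have $u\le\Phi^*\le(1+\delta)W+1$.
This gives $W\ge u/2$, that is $1\le2\delta W$, and so
\begin{equation}\label{eq:upper}
\Phi^*\le(1+3\delta)W\quad\text{on }\EE .
\end{equation}

\step{Moving the profile to fresh bundles.}
For a sequence of $\ell$ bundles, define
$$\loss(B_1,\dots,B_\ell)=\min_{P\in C}\sum_{j=1}^\ell a_j^q\max\bigl(0,\;a_j-y(B_j,P)\bigr).$$
Replacing one transaction of $B_j$ changes the loss by at most $a_j^q/b$.
We claim that, for $\ell$ independent bundles,
\begin{equation}\label{eq:loss}
\Pr[\loss>2\theta W]<2^{-r}\pi .
\end{equation}

Let $X$ be the sorted sequence of active bundles of $P^*$, conditioned on $\EE$ and viewed as a sequence of $\ell b$ transactions. Then $\loss(X)=0$.
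There are at most $(rn)^j$ ways to select its first $j$ bundles among those drawn.
So the law of its first $jb$ transactions is pointwise at most $(rn)^j/\pi$ times the product law $\mu^{jb}$.
Its divergence from $\mu^{jb}$, in natural logarithms, is therefore at most $j\ln(rn/\pi)\le j\theta^2b$.

We use the coupling of \citet{marton}.
For $i=1,\dots,\ell b$ in turn, draw $(X_i,X_i')$ from an optimal coupling of $\mu$, for $X'_i$, with the law of $X_i$ given $X_1,\dots,X_{i-1}$.
Then $X$ has the law described above, and $X'$ consists of independent samples from $\mu$.
Let $\Delta_i$ be the expected divergence from $\mu$ of the conditional law of $X_i$.
Pinsker's and Jensen's inequalities give $\Pr[X_i\ne X_i']\le\sqrt{\Delta_i/2}$.
The chain rule gives $\sum_{i\le jb}\Delta_i\le j\theta^2b$.
By the Cauchy--Schwarz inequality,
$$\sum_{i\le jb}\Pr[X_i\ne X_i']\le\theta jb\qquad\text{for every }j\le\ell .$$
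Thus, if $d_j$ is the expected fraction of positions of the $j$th bundle at which $X$ and $X'$ differ, then $d_1+\dots+d_j\le\theta j$ for every $j$.
The weights $a_j^q$ are non-increasing, so summation by parts gives
$$\mathbb{E}\,\loss(X')\le\sum_ja_j^qd_j\le\theta W .$$
Now apply McDiarmid's inequality to $\loss(X')$.
Here $\sum_ic_i^2=\sum_ja_j^{2q}/b\le W^2/b$, so $\Pr[\loss(X')>2\theta W]\le e^{-2\theta^2b}<2^{-r}\pi$. This proves (\ref{eq:loss}).

\step{Dividing the budget.}
Fix a non-empty $S\subseteq[r]$.
Partition $[\ell]$ into sets $J_g$, $g\in S$, by always adding the next index to a set of least current weight $\sum_{j\in J_g}a_j^q$.
The final weights differ by at most $1$, so each is at least $W/|S|-1$.
Assign the indices of $J_g$ to distinct positions in group $g$, which is possible as $\ell<n$, and let $B_j$ be the bundle at the position assigned to $j$.
The assignment does not depend on the draw, so (\ref{eq:loss}) applies to $(B_1,\dots,B_\ell)$.

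There are fewer than $2^r$ sets $S$, and $\Pr[\EE]\ge\pi$.
So some draw lies in $\EE$ and has loss at most $2\theta W$ for every $S$. We fix such a draw.
Given $S$, let $P$ attain the loss.
For $a\ge3/4$ and $y\ge0$ we have $a^q-y^q\le\frac{4q}3a^q\max(0,a-y)$. Hence, for all $g\in S$,
\begin{equation}\label{eq:lower}
\Phi_g(P)\ge\frac W{|S|}-1-\frac{4q}3\cdot2\theta W\ge\Bigl(\frac1{|S|}-5\delta\Bigr)W .
\end{equation}

\step{Turning rewards into frequencies.}
Pick a uniformly random bundle of group $g$, and intersect $q$ transactions drawn from it uniformly and independently.
The result contains $P$ with probability $\Phi_g(P)/n$.
Let $\SDB_g$ consist of $T=(urn)^2(n+r)$ independent transactions made in this way.
By Hoeffding's inequality, with probability at least $1-2r2^ne^{-2(n+r)}>0$,
$$\Bigl|\frac{\freq_{\SDB_g}(P)}T-\frac{\Phi_g(P)}n\Bigr|\le\frac\delta{rn}\qquad\text{for all $g$ and all $P$.}$$
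Fix such datasets and put $\sigma=TW/n\le T$.
As $W\ge1$, $z_g(P)$ is within $\delta/r$ of $\Phi_g(P)/W$.
Since $\eta=6\delta$, (a) follows from (\ref{eq:upper}) and (b) from (\ref{eq:lower}).
\qed

\noindent\emph{Proof of Theorem~\ref{th:hard}.}
For each edge $\{g,g'\}$ of $G$, the dataset contains $t\cap t'$ for all pairs $t\in\SDB_g$, $t'\in\SDB_{g'}$.
The frequency of $P$ is then $\frac12\sigma^2F(P)$, where
$$F(P)=2\sum_{\{g,g'\}\in E(G)}z_g(P)z_{g'}(P).$$
The threshold is $s=\lceil\frac12\sigma^2(1-1/\kappa-2r\eta)\rceil\ge1$.
The datasets $\SDB_g$ and the $r-1$ possible thresholds do not depend on $G$ and are wired into the circuit, which has size $n^{O(1)}$.

Suppose that $S$ is a clique on $\kappa$ vertices. The solution given by (b) satisfies
$$F(P)\ge\kappa(\kappa-1)(1/\kappa-\eta)^2\ge1-1/\kappa-2r\eta,$$
so it is frequent.

Suppose that $G$ has no clique on $\kappa$ vertices.
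The theorem of \citet{motzkin} states that then $2\sum_{\{g,g'\}\in E(G)}z_gz_{g'}\le(1-\frac1{\kappa-1})(\sum_gz_g)^2$ for every non-negative vector $z$.
By (a), every solution satisfies
$$F(P)\le1-\frac1{\kappa-1}+3\eta<1-\frac1\kappa-2r\eta,$$
because $(2r+3)\eta\le1/r^2<1/(\kappa(\kappa-1))$. So no solution is frequent.
\qed

In particular, if $C_n$ has $n$ items and $h(C_n)\ge n^{\varepsilon}$ for all large $n$, the frequent solution problem for $(C_n)$ is NP-hard under non-uniform polynomial reductions.
For smaller values of $h$ we have the following.

\begin{corollary}\label{cor:lower}
Consider any set of pairs $(C,N)$, where $N\ge4$ and $C$ has at most $N$ items, on which $h(C)$ is not polylogarithmic in $N$.
To each pair associate the frequent solution problem for $C$ with $m,s\le N^{c_1}$.
Under (H1), these problems do not have circuits of size quasi-polynomial in $N$.
Under (H2), their complements do not have nondeterministic circuits of such size.
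\end{corollary}

\proof
Suppose that size $2^{(\log N)^a}$ suffices, with $a\ge1$. Put $r=\lceil(\log N)^{(a+1)/\alpha}\rceil$.
Since $h(C)\le N+1$ and $h(C)$ is not polylogarithmic, there are pairs with $N$ arbitrarily large and $h(C)\ge c_0r^{12}\log^4N$.
Theorem~\ref{th:hard} then gives circuits for \textsc{Clique} on $r$ vertices, or nondeterministic circuits for its complement, of size $2^{(\log N)^a}+N^{O(1)}<2^{r^\alpha}$.
\qed

\begin{corollary}\label{cor:dichotomy}
Assume (H1). The frequent solution problem for a class $\CC$ is tractable if and only if the viability test is tractable and $h(C)$ is polylogarithmic in $\|C\|$.
Whenever it is tractable, Algorithm~\ref{alg} solves it in quasi-polynomial time.
\end{corollary}

\proof
Under the two conditions, run Algorithm~\ref{alg} and stop it at ten times the bound of Theorem~\ref{th:algo}.
Repeat each viability test and take the majority, so that all tests are right with probability at least $0.99$.
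The total error is at most $1/7+1/10+1/100<1/3$.

Conversely, the viability test is a special case of the problem.
A randomized quasi-polynomial algorithm gives circuits of quasi-polynomial size, by reducing the error and fixing the random bits \citep{adleman}.
We conclude with Corollary~\ref{cor:lower} for the pairs $(C,\|C\|)$.
\qed

\section{On Mining All Frequent Itemsets}
\label{sec:all}

\subsection{Background on pushing constraints}

The purpose of pushing a constraint is to pay for the itemsets that satisfy it, and not for all frequent itemsets.
We call a class $\CC$ \emph{pushable} if there is a randomized algorithm that, given $C\in\CC$, $\SDB$ and $s$, with probability at least $2/3$ halts with the exact list of frequent solutions in time quasi-polynomial in the size of the input plus the length of that list.

Pushing asks for more than finding one solution.
If we add the empty itemset to the solutions of $|P|\ge n/2$, then $h$ drops to $1$ and the first solution is trivial to find, but the second is as hard as before.
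We must therefore look at what remains of the constraint once some solutions have been output.

\subsection{Our result}

\begin{theorem}\label{th:list}
Assume (H1). A class $\CC$ is pushable if and only if
\begin{enumerate}
\item[(i)] it is pushable on datasets with one transaction, and
\item[(ii)] $h(C\setminus L)$ is polylogarithmic in $\|C\|+|L|$, over all $C\in\CC$ and $L\subseteq C$.
\end{enumerate}
In that case the frequent solutions can be listed by non-increasing frequency, the first $k$ of them in time quasi-polynomial in the size of the input plus $k$.
\end{theorem}

\proof
A listing algorithm can decide whether there is a frequent solution outside a given list $L$.
We run it for the time it is allowed when there are $|L|$ frequent solutions, and answer ``no'' exactly when it halts with a list included in $L$.
The answer is right with probability at least $2/3$, and the time is quasi-polynomial in the size of the input plus $|L|$.

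\step{Necessity.}
Condition (i) is a special case.
With $C$ and $L$ wired in and the randomness fixed, the procedure above gives circuits for the frequent solution problem of $C\setminus L$.
Corollary~\ref{cor:lower} for the pairs $(C\setminus L,\|C\|+|L|)$ gives (ii).

\step{Sufficiency.}
We proceed in rounds. Let $L$ be the list of solutions output so far.
By (i), the procedure above is a viability test for $C\setminus L$.
By (ii), Algorithm~\ref{alg} finds a most frequent solution of $C\setminus L$ in time quasi-polynomial in the size of the input plus $|L|$.
If no such solution is frequent we stop. Otherwise we output the one found and add it to $L$.
In round $j$ we make $O(\log(2j))$ runs, truncated and with amplified tests as in Corollary~\ref{cor:dichotomy}, and keep the best result.
This brings the error of the round below $1/(6j^2)$, and the total error below $1/3$.
\qed

\begin{example}
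A constraint is loose anti-monotone if every solution with more than two items remains a solution after the removal of some item.
This includes the anti-monotone and convertible anti-monotone constraints \citep{bonchi05}.
A minimal solution of $C\setminus L$ then has at most two items, or is a member of $L$ plus one item.
By (\ref{eq:union}), $h(C\setminus L)\le1+\lceil\log(1+n^2+n|L|)\rceil$.
So these classes satisfy (ii) because they leave few minimal solutions.
\end{example}

Having few minimal solutions is not necessary.
The next example has exponentially many when the graph is complete.
For $L=\emptyset$, its bound corresponds to the sampling theorem of \citet{ccwz}, which sharpens one of \citet{gkp}.

\begin{example}
Let the items be the edges of a connected graph, and let the solutions be its cuts.
The cuts contained in $K$ are those of the graph obtained by contracting the edges outside $K$, so (i) holds.
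For (ii), put $g=\lceil\log(|L|+2)\rceil$.
Draw transactions from a dataset that is thin for $C\setminus L$, and contract the edges they omit.
Suppose that $c\ge2g$ vertices remain.
Call a vertex \emph{quiet} if the next draw merges it with probability less than $1/(2g)$.
If there were $g$ quiet vertices, their non-empty subsets would define $2^g-1>|L|$ distinct cuts, each contained in more than half of the transactions. This contradicts thinness.
So at least $c/2$ vertices are not quiet, and $c$ drops by at least $c/(8g)$ in expectation.
After $O(g\log(2n))$ draws we have $c<2g$ with probability at least $3/4$.
At most $2^{2g}$ cuts then remain, and $2g+2$ more draws eliminate those outside $L$ with probability at least $3/4$.
Hence $h(C\setminus L)=O(g\log(2n))$, and cut constraints are pushable.
\end{example}

\section{On Mining Maximal Itemsets in One Shot}
\label{sec:max}

\subsection{Background on one-shot encodings}

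As in \citet{bonchi04} and \citet{bbl}, a frequent solution is \emph{maximal} if no frequent solution strictly contains it, and \emph{closed} if no solution of the same frequency strictly contains it.
Generic systems find such itemsets through a series of solver calls \citep{negrevergne}.

A \emph{one-shot encoding} of the maximal itemsets of a class $\CC$ maps each instance $(C,\SDB,s)$ to a CNF with one variable per item and any auxiliary variables.
The models of the CNF, restricted to the item variables, must be exactly the maximal itemsets.
We allow the map to be computed by any family of circuits of quasi-polynomial size.
Such an encoding exists if and only if maximality of $P$, as a predicate of $(C,\SDB,s,P)$, has nondeterministic circuits of quasi-polynomial size.
In one direction we guess the auxiliary variables, and in the other we translate the circuit into clauses gate by gate.
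The same definition and remark apply to closed itemsets.

For $P\in C$, we write $C^{>P}$ for the constraint $\{Q\in C:Q\supsetneq P\}$.

\subsection{Our result}

\begin{theorem}\label{th:oneshot}
Assume (H2). The maximal itemsets of a class $\CC$ have a one-shot encoding if and only if
\begin{enumerate}
\item[(i)] its closed itemsets have a one-shot encoding, and
\item[(ii)] $h(C^{>P})$ is polylogarithmic in $\|C\|$, over all $C\in\CC$ and $P\in C$.
\end{enumerate}
Likewise, testing maximality is tractable if and only if testing closedness is tractable and (ii) holds.
\end{theorem}

\proof
We write $\langle K\rangle$ for the dataset with the single transaction $K$ and threshold $1$.

\step{Necessity.}
An itemset $P$ is closed if and only if it is frequent and is maximal in $\langle K\rangle$, where $K$ is the intersection of the transactions containing $P$.
So closedness reduces to maximality, in both statements.

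Next, take $P\in C$, a dataset and a threshold $s$, and add $s$ copies of the transaction $P$.
This makes $P$ frequent and does not change the frequency of its strict supersets.
Now $P$ is maximal if and only if $C^{>P}$ had no frequent solution.
A one-shot encoding, or a tractable test, thus gives nondeterministic circuits of quasi-polynomial size for the complement of the frequent solution problem of $C^{>P}$.
Corollary~\ref{cor:lower} for the pairs $(C^{>P},\|C\|)$ gives (ii).

\step{Sufficiency.}
An itemset $Q$ is a solution if and only if it is closed in $\langle Q\rangle$.
For $P\in C$, an itemset $K$ is not viable for $C^{>P}$ if and only if $P\not\subseteq K$ or $P$ is closed in $\langle K\rangle$.
So if closedness is tractable, we can check that $P$ is a frequent solution and then run Algorithm~\ref{alg} on $C^{>P}$, as in Corollary~\ref{cor:dichotomy}.
This proves the second statement.

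Suppose now only that closedness has nondeterministic circuits of quasi-polynomial size.
By the two facts above, they certify membership in $C$ and non-viability for $C^{>P}$.
Viability can be certified too: we guess $Q$ with $P\subsetneq Q\subseteq K$ and certify that $Q\in C$.
By (ii), the truncated Algorithm~\ref{alg} with exact viability tests finds a frequent solution of $C^{>P}$, when there is one, in quasi-polynomial time and with probability at least $2/3$.
After polynomially many repetitions, one fixed string of random bits works for all inputs of a given length.
The circuit for maximality certifies that $P\in C$ and checks that $P$ is frequent.
It then simulates the algorithm on that string, guessing the answer to each viability test together with its certificate.
It accepts if all certificates are valid and no frequent solution is found.
\qed

\begin{corollary}
Assume (H2), and let $\CC$ be a class for which testing closedness is tractable.
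Its maximal itemsets have a one-shot encoding if and only if testing maximality is tractable.
\end{corollary}

\begin{example}
Let $C$ be a linear inequality $\sum_{p\in P}w_p\ge\beta$, with weights of any sign. Bounds on the total or average price have this form.
If $P\subsetneq Q$ are solutions, then adding to $P$ the heaviest item of $Q\setminus P$ gives a solution.
So closedness is easy to test and $C^{>P}$ has at most $n$ minimal solutions, and a one-shot encoding exists.

Now require the average price to be exactly $2$, with one item $z$ of price $2$, one item $y$ of price $v+2$, and items $x_1,\dots,x_{2v}$ of price $1$.
Closedness is still easy to test.
The solutions strictly above $\{z\}$ consist of $z$, $y$ and $v$ of the $x_i$.
The dataset of all $\items\setminus\{x_i\}$ shows, as in Example~\ref{ex:size}, that $h(C^{>\{z\}})>v$.
Under (H2), this single linear equation allows a one-shot encoding of the closed itemsets but not of the maximal ones.
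\end{example}

\section{Conclusion}
\label{sec:conclusion}

The fractional Helly number measures what a dataset adds to the difficulty of a constraint.
When it is small, intersecting random transactions finds a most frequent solution. When it is large, the constraint encodes \textsc{Clique}.
Applied to $C$, to $C\setminus L$ and to $C^{>P}$, it determines which constraints allow finding a frequent solution, which can be pushed, and which allow one-shot mining of maximal itemsets.

The classification is at quasi-polynomial resolution, its algorithm is randomized, and its reduction is non-uniform.
We leave open the boundary of polynomial time, the listing of closed and maximal itemsets, and constraints such as confidence and utility that depend on the transactions.

\end{document}
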